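# What Code Alone Can Enforce: Causal Invariance without Fine-Tuning

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Bayes net with generic parameters satisfies exactly the independences displayed by its graph. We ask what follows from the code of a probabilistic program when each assignment and test is a separate, arbitrary mechanism. We consider programs with `while` and `repeat` loops that have finite domains and halt almost surely. Fix input and output domains, and any list of constraints of the form "this input does not affect the joint distribution of those outputs." We construct a program that obeys the constraints whatever its mechanisms are, and that generates every strictly positive behavior obeying them. Moreover, any class of behaviors that contains the input-independent ones and is closed under mixing, pairing and local relabeling is, on fixed domains and up to a prescribed error, the set of behaviors of one program. It follows that no path-based separation criterion is sound and complete for programs, and that recognizing the invariances enforced by code is PSPACE-hard. It also follows that the behaviors of a classical program can approximate the quantum set in any finite Bell scenario, with no-signalling exact for all mechanisms.

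## 1 Motivation

Causal inference depends on a division between structure and parameters. In a Bayes net the structure says which variables each mechanism consults, and the parameters say what it does with them. The independences that hold for all parameters are the d-separations [8], and for almost all parameters there are no others [16]. This is the usual justification for *faithfulness*: an independence that the graph does not display requires fine-tuned parameters.

Icard [11] proposed taking programs as causal models, and asked how d-separation carries over to them. Suitably restricted programs that write each variable once are equivalent to structural equation models [10]. General programs, however, can overwrite variables and return to the same line. They too divide into structure and parameters, since we may fix the control flow and the variables read by each line while leaving open what each line computes. What does this structure imply?

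**Example 1.** A café advertises a soup $U$. Each morning Dara records the soup in $X$, after which the cook may draw a new one. Whether he does depends on his mood $T$. Whenever he draws, he overhears some news $V$, which changes his mood. At the end of the season Eli records the soup in $Y$.

```
U := u0(); T := t0(); X := x0()
while g() do
    X := x(U)
    if c(T) then { U := u(); T := t(V) }
Y := y(U)
```

Let the lower-case symbols be any stochastic mechanisms for which the loop ends. No test consults the soup. Hence, given the path through the program, the distribution of $X$ depends only on the length of the season and the day of the first redraw. The same is true of $Y$. Neither number is influenced by $V$, which is unread until the first redraw. So intervening on $V$ affects neither $X$ nor $Y$.

Yet $V$ does affect the pair. Suppose the soups are fair bits, the records are accurate, $g$ is a fair coin, and the cook redraws on the first day and thereafter just when $V=1$. In seasons of two or more days the records agree if $V=0$ and are independent if $V=1$.

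In a Bayes net this pattern, known in physics as *jamming* [9, 20], requires fine-tuning. Here it is a consequence of the code. We show that the example is an instance of two universality results.

The first (Theorem 1) is that any pattern of such invariances can be enforced by code, at no further cost in expressivity. On given finite domains, the program still generates every strictly positive behavior consistent with the pattern.

The second (Theorem 2) is that code can also enforce inequalities, up to any prescribed error, as long as they describe a class with a few closure properties. Quantum correlations form such a class. Wood and Spekkens [21] proved that every classical Bayes net explaining a Bell violation is fine-tuned; see also [4, 17]. Daley, Resch and Spekkens [5] found that such models overfit experimental data, and attributed this to their freedom to violate no-signalling. Theorem 2 gives classical programs in which no choice of mechanisms can signal, or can exceed the quantum bounds by more than the prescribed error.

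There are several precedents. Equilibrium can produce robust failures of faithfulness [7], and both equilibrium [19] and symmetry [1] have been proposed to explain no-signalling. The closest formal result is that of Boege, Kubjas, Misra and Solus [2], who exhibit Gaussian networks with tied parameters that have no faithful distribution. Our programs impose no functional form and no relation between different lines. The only parameter tying is that a line obeys the same law each time it runs. They are stochastic versions of program schemas [15], and Example 1 adapts an observation from program slicing: a dependence may be idle because it can only cause a line to be run again (see [6]).

Section 2 gives the definitions and Section 3 the main construction. Section 4 proves the two theorems and draws out their consequences.

## 2 Programs with Free Mechanisms

Programs are built from `skip` and assignments $X := f(\mathbf R)$ by sequencing and the constructs

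$$\texttt{if } g(\mathbf R)\texttt{ then }\mathsf S\texttt{ else }\mathsf S',\qquad \texttt{while } g(\mathbf R)\texttt{ do }\mathsf S,\qquad \texttt{repeat }\mathsf S\texttt{ until } g(\mathbf R),$$

where $\mathbf R$ is a possibly empty list of variables. *No symbol occurs twice.* From now on we write $f$ and $g$ throughout, each occurrence standing for a different symbol. There are no built-in operations, not even copying.

A program has *inputs* $V_1,\dots,V_k$, which it never assigns and which are held fixed by intervention, and *outputs* $Y_1,\dots,Y_n$. All variables except the inputs start at $0$.

**Definition 1.** An *interpretation* $\theta$ gives each variable a finite domain containing $0$ and $1$. For each value of $\mathbf R$, it gives an assignment a distribution on the domain of the assigned variable, and it gives a test a probability of success. Every execution of a line uses fresh randomness. We call $\theta$ *proper* if the program halts almost surely on every input, and *positive* if all these probabilities lie strictly between $0$ and $1$.

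A *kernel* $P(y\mid a)$ assigns a distribution on output values $y$ to each tuple $a$ of input values. The *behavior* $P_\theta$ of a proper interpretation is the kernel giving the final values of the outputs. The distance between kernels is total variation distance, maximized over $a$.

**Definition 2.** For $i\le k$ and $J\subseteq\{1,\dots,n\}$, a kernel satisfies the *invariance* $(i,J)$ if its marginal on $Y_J$ never changes when $a_i$ alone is changed.

A *local relabeling* of $P$ is a kernel that draws $y$ from $P(\cdot\mid\phi_1(a_1),\dots,\phi_k(a_k))$ and returns $(\psi_1(y_1),\dots,\psi_n(y_n))$, for arbitrary functions $\phi_i,\psi_j$. Invariances are preserved by mixtures and by local relabelings.

**Lemma 1.** Fix a program and its domains. Positive interpretations are proper and dense, and $\theta\mapsto P_\theta$ is continuous on the proper interpretations. An invariance either holds for all proper interpretations or fails for Lebesgue-almost all of them.

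*Proof.* Under a positive interpretation the program is a finite Markov chain that can halt from every state. So it halts almost surely, and its absorption probabilities are rational functions of $\theta$. Density is clear.

Suppose $\theta_m\to\theta$, all proper. The probability of each finite run converges, so Fatou's lemma gives $\liminf P_{\theta_m}(y\mid a)\ge P_\theta(y\mid a)$. All these distributions have total mass one, so $P_{\theta_m}\to P_\theta$.

If an invariance fails for a proper interpretation, it therefore fails for a positive one. The last claim follows because a nonzero rational function vanishes only on a null set. □

Without loops, the invariances enforced by code are the ones a graph would suggest.

**Proposition 1.** For a loop-free program there is a relation *feeds* with two properties. First, $(i,J)$ holds under all interpretations if and only if $V_i$ feeds no $Y_j$ with $j\in J$. Second, every behavior is a mixture of deterministic kernels in which each output is a function of the inputs that feed it.

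*Proof.* In `skip` each variable feeds itself. In $X:=f(\mathbf R)$ the members of $\mathbf R$ feed $X$, and each variable other than $X$ feeds itself. For a sequence, compose the relations. For a conditional, take their union, and let the tested variables feed every variable assigned in either branch.

Fix in advance the random response of every line to every argument. By induction, each final value is a function of the initial values that feed it. This gives the second property and the "if" part of the first.

Conversely, if $V$ feeds $Y$, some deterministic interpretation preserves the all-zero state and takes every state with $V=1$ to a state with $Y=1$. For an assignment, copy $V$ or write $0$. For a sequence, compose. If $V$ feeds $Y$ within a branch, always take that branch. In the remaining case, take a path through an assignment to $Y$ when $V=1$, writing $1$ throughout, and otherwise take the other branch, writing $0$ throughout. □

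## 3 Running a Script with Untrusted Mechanisms

Fix input domains $A_1,\dots,A_k$ and output domains $B_1,\dots,B_n$. A *table* is a finite list of rows $y\in\prod_jB_j$, possibly with repetitions. It represents the distribution of a uniformly chosen row.

The program will process one table for each possible input, and then let the actual input select among the results. Three things are needed, and each must survive arbitrary mechanisms. Tables with equal marginals must give results with equal marginals. Selection must treat all results alike. Finally, the input must have no effect unless the preparations have been carried out correctly.

We describe the first two steps using *blocks*, pieces of code that may be called repeatedly. Section 3.3 assembles them into a program in which each block is written only once. In describing code, "for each" abbreviates a sequence that is written out in full.

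### 3.1 Tallying a Table

Fix $t\ge1$. We use a variable $U$ and *flags* $F_{j,y,\ell}$ for $j\le n$, $y\in B_j$ and $\ell\le t$. Write $F_j$ for the tuple of flags with first index $j$. The blocks are:

- $\mathsf{Reset}$: for each flag $F$, $\;F:=f()$.
- $\mathsf{Draw}$: $\;U:=f()$.
- $\mathsf{Mark}_{j,y}$: for each $\ell\le t$, `if` $g(U)$ `then` $F_{j,y,\ell}:=f()$.

To *tally* a table $\tau$, call $\mathsf{Reset}$, and then for each row $y$ call $\mathsf{Draw},\mathsf{Mark}_{1,y_1},\dots,\mathsf{Mark}_{n,y_n}$. Let $\Phi_\tau$ be the resulting distribution of $(F_1,\dots,F_n)$. It does not depend on the starting state.

Call a flag *raised* if its test succeeds at least once during the tally. Given the set of raised flags, the flag values are independent. A raised flag is distributed according to its assignment in $\mathsf{Mark}$, and any other flag according to its assignment in $\mathsf{Reset}$.

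**Lemma 2.** If two tables have the same multiset of projections $y_J$, then under every interpretation their tallies have the same marginal on $F_J$.

*Proof.* The set of raised flags in $F_J$ is a union of independent random sets, one for each row. The distribution of the set contributed by row $y$ depends only on $y_J$, and a union does not depend on the order of its terms. □

With suitable mechanisms the outputs can use their flags to agree on a random row. The idea is that of min-wise sampling [3].

**Lemma 3.** Let $N\ge1$ and $0<\varepsilon<1$. There are mechanisms for these blocks and functions $\psi_j$ such that, for every table with $N$ rows, $(\psi_j(F_j))_j$ is within $\varepsilon+e^{-\varepsilon t}$ of a uniformly chosen row.

*Proof.* Let $U$ consist of $t$ independent bits, each equal to $1$ with probability $\varepsilon/N$. A row is *active at level* $\ell$ if its $\ell$th bit is $1$. The test for $F_{j,y,\ell}$ checks this bit. Raised flags get the value $1$ and the others $0$.

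Let $\psi_j$ find the least $\ell$ for which some $F_{j,y,\ell}$ is $1$, and return the least such $y$, or a default if there is none. Every $\psi_j$ finds the same level, namely the first with an active row. Such a level is missing with probability at most $e^{-\varepsilon t}$. Given the level and its first active row, a further row is active there with probability at most $\varepsilon$. When exactly one row is active it is returned, and by symmetry it is uniformly distributed. □

### 3.2 Selecting a Tally

Suppose we have tables $\tau(w,a)$ for $w\in\{1,\dots,m\}$ and $a\in\prod_iA_i$. The index $w$ will allow mixtures. Encode the pairs $(w,a)$ by strings $c\in\{0,1\}^r$, with one segment of $c$ mapping onto $\{1,\dots,m\}$ and one mapping onto each $A_i$. We say that $V_i$ *owns* the positions in its segment, and we write $\tau(c)$ for the encoded table.

Tallies will travel along a line of *registers* $R_0,R_1,\dots,R_{3M}$, where $M=2^{r+2}$. Here $R_0=(F_1,\dots,F_n)$, and every later register is a tuple $R_h=(R_{h,1},\dots,R_{h,n})$ of new variables. Let $\mathsf{Move}_h$ be the code

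$$\text{for each } j,\quad R_{h,j}:=f(R_{h-1,j}).$$

*Cell* $s$ consists of $R_{3s-2},R_{3s-1},R_{3s}$. The block $\mathsf{Load}_s$ is $\mathsf{Move}_{3s-2}$. All remaining moves belong to one block, $\mathsf{Pump}$:

```
E := f()
repeat
    for each cell s:  Move_{3s}; Move_{3s-1}
    E := f(E)
until g(E, K, T*)
```

The variables $K$ and $T^*$ will be supplied in Section 3.3. A call of $\mathsf{Pump}$ has *outcome* $1$ if it makes a single pass, and outcome $0$ otherwise.

Tracing the contents of a register back through the moves leads either to an initial value or to a particular call of $\mathsf{Load}_1$. This is the register's *origin*. A register *holds* $c$ if its origin is a call of $\mathsf{Load}_1$ made just after a tally of $\tau(c)$. On the three origins in each cell, $\mathsf{Pump}$ acts by

$$(x,y,z)\mapsto\begin{cases}(x,x,y)&\text{with outcome }1,\\ (x,x,x)&\text{with outcome }0.\end{cases}\tag{1}$$

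Call a cell *settled* if its three origins agree. By (1), one call leaves the origins in a settled cell unchanged, and two consecutive calls settle every cell, whatever their outcomes. Thus $\mathsf{Load}_s,\mathsf{Pump},\mathsf{Pump}$ always copies the preceding register's origin into the whole of cell $s$. Using such copies we can advance a sequence of items to any later cells in the same order, by moving the foremost item first.

The *script* is the following fixed sequence of calls.

1. Tally each $\tau(c)$ and advance it to its place, foremost first, until the first $2^r$ cells hold all the strings $c$. They are placed in numerical order, with the first bit least significant.
2. Perform rounds $b=1,\dots,r$. Before round $b$, the surviving items are the strings beginning with $c_1\cdots c_{b-1}$. Consecutive survivors form pairs $c_1\cdots c_{b-1}0z$ and $c_1\cdots c_{b-1}1z$.
   - Advance each pair to the first two cells of a fresh triple $s-1,s,s+1$, and call $\mathsf{Load}_s$ for each triple.
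   - Call $\mathsf{Pump}$ once. This is the $b$th *deciding call*, and $c_b$ denotes its outcome.
   - Call $\mathsf{Load}_{s+1}$ for each triple, and then call $\mathsf{Pump}$ twice.
3. Advance the last survivor to cell $M$.

Before the deciding call, the middle cell of a triple has origins $(x,y,y)$, where $x$ is the item with bit $0$ and $y$ is the item with bit $1$. By (1), the round therefore leaves $c_1\cdots c_bz$ in cell $s+1$. These items are the new survivors. At the end, $R_{3M}$ holds the string of deciding outcomes.

The rounds and the initial placement use $2^r+3(2^r-1)<M$ cells. Note that the sequence of calls does not depend on any outcome.

### 3.3 Guarding the Inputs

Write the script as $\sigma_1\cdots\sigma_L$, and let $u_b$ be the position of the $b$th deciding call. A loop with arbitrary tests need not follow the script. We arrange instead that any departure from it erases the information on its way from the inputs.

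For each position $b$ owned by an input, introduce variables $T_{b,0},\dots,T_{b,u_b-1}$. The list $T^*$ consists of the variables $T_{b,u_b-1}$. For each block $\beta$, let $\mathsf{Relay}_\beta$ perform the following assignments, for each owned $b$ and for $u=u_b-1,\dots,0$ in decreasing order:

$$T_{b,u}:=f(T_{b,u-1})\ \text{ if } u\ge1\text{ and }\sigma_u=\beta,\qquad\qquad T_{b,u}:=f()\ \text{ otherwise.}$$

This case distinction is made when the code is written. The program $\mathsf S$ is:

```
for each working variable Z:  Z := f()
for each b owned by an input V_i:  T_{b,0} := f(V_i)
while g(K) do
    if g(K) then { first block; its Relay }
    else if g(K) then { second block; its Relay }
    ...
    else { last block; its Relay }
    K := f(K)
for each j:  Y_j := f(R_{3M,j})
```

Each block appears once, so no symbol is repeated. Given mechanisms for the tally blocks, write $\Phi^w$ for the kernel $a\mapsto\Phi_{\tau(w,a)}$.

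**Proposition 2.**

(a) Under every positive interpretation, over any domains, the behavior of $\mathsf S$ is a countable mixture of kernels each of which either ignores the inputs or is a local relabeling of some $\Phi^w$.

(b) Given mechanisms for the tally blocks, functions $\psi_j$ and a distribution $\lambda$ on $\{1,\dots,m\}$, some proper interpretation has the behavior obtained by applying $(\psi_j)_j$ to $\sum_w\lambda_w\Phi^w$.

*Proof.* (a) The *schedule* of a run consists of the successive values of $K$ and the blocks selected. It is generated by lines that read at most $K$. Its distribution therefore does not depend on the inputs, and it is independent of the randomness used by other lines. Fix a schedule. Call $b$ *open* if the first $u_b$ blocks selected are $\sigma_1,\dots,\sigma_{u_b}$.

*The outcomes.* Suppose iteration $u$ calls $\mathsf{Pump}$, and trace the value of $T_{b,u_b-1}$ backward. With each iteration, the trace either drops one index or ends at an assignment with no arguments. It reaches an input only if $u=u_b$ and $b$ is open. Traces for different pairs $(b,u)$ are disjoint, and each call initializes $E$ afresh.

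Hence, given the schedule, the outcomes of the calls of $\mathsf{Pump}$ are independent. Their distributions do not depend on the inputs, except that the outcome $c_b$ of an open deciding call may depend on the input that owns $b$. Fix the outcomes of all the other calls.

*The origins.* Regard each register's origin as a function of the open outcomes $c_b$. We claim that at all times one of the following is true:

- the origin is constant;
- the register holds $c_1\cdots c_ez$, for a fixed open $e$ and a fixed suffix $z$.

Any call other than an open deciding call copies origins in a fixed pattern or creates a constant origin, and so preserves the claim. At an open deciding call the script has been followed so far. The analysis of Section 3.2 then shows that only the middle cells of the triples change. Their second registers copy their first, and their third registers come to hold strings $c_1\cdots c_bz$. This proves the claim.

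*The outputs.* The variables $K$, $E$ and $T_{b,u}$ never receive information from $U$, the flags or the registers. Conditioning on the schedule and the outcomes therefore does not bias the tallies or the moves. Moreover, the contents of $R_{3M}$ have passed through each $\mathsf{Move}_h$ after their origin exactly once, in order.

If the final origin of $R_{3M}$ is constant, the outputs consequently ignore the inputs. Otherwise $R_{3M}$ holds a string $c$, and the outputs are obtained from $\Phi_{\tau(c)}$ by applying a separate channel to each $F_j$. These channels are the same for every $c$. The bits of $c$ are independent, and the distribution of each depends at most on its owner.

Now draw in advance the value of each bit for each value of its owner, and the response of each channel to each argument. This exhibits the kernel as a mixture of local relabelings of the $\Phi^w$. Averaging over the schedule and the fixed outcomes proves (a).

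(b) Let $K$ store a step counter and a code for an index $w$ drawn from $\lambda$, and let the main loop follow the script. Let $T_{b,0}$ store the appropriate bit of a code for its owner's value. Moves and one-argument relays copy their arguments, and $E$ counts passes up to two.

At step $u_b$, the exit test of $\mathsf{Pump}$ reads the desired bit from $T^*$ or $K$. It exits after one pass if that bit is $1$, and after two otherwise. At other steps it exits after one pass. The final assignments apply the $\psi_j$. □

## 4 Universality

**Theorem 1.** Fix finite input and output domains, and let $\mathcal I$ be any set of invariances. There is a program such that:

(a) every proper interpretation, over any domains, satisfies every invariance in $\mathcal I$;

(b) every strictly positive kernel on the fixed domains that satisfies $\mathcal I$ is the behavior of a proper interpretation.

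*Proof.* The kernels on the fixed domains that satisfy $\mathcal I$ form a polytope $\mathcal N$ with rational vertices $P^1,\dots,P^m$. Take a common denominator $N$, and let $\tau(w,a)$ contain $NP^w(y\mid a)$ copies of each row $y$. Build $\mathsf S$ from these tables with $t=1$, rename its outputs $Z_j$, and form the program

```
D := f();  for each j:  H_j := f()
while g(D) do
    S
    for each j:  H_j := f(H_j, Z_j)
    D := f(D)
for each j:  Y_j := f(H_j)
```

For (a), Lemma 1 allows us to assume that the interpretation is positive. Let $(i,J)\in\mathcal I$. By Lemma 2 each $\Phi^w$ satisfies $(i,J)$, so by Proposition 2(a) the behavior of $\mathsf S$ does too. Since $\mathsf S$ reinitializes its variables, its successive runs are independent. Their number is determined independently by lines reading at most $D$. The tuple $Y_J$ is generated from the successive values of $Z_J$, so its distribution does not depend on $a_i$.

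For (b), let the outer loop run $t'$ times. In each run use Proposition 2(b) with the mechanisms of Lemma 3, letting $Z_j$ be blank when none of its flags is raised. Let $H_j$ retain the first nonblank value, and let $Y_j$ be that value or a default.

The probability that a run has an active row does not depend on $w$. The behavior is therefore $\sum_w\lambda_w\widetilde P^w$, where $\widetilde P^w$ is the behavior when $\lambda$ is concentrated on $w$. By (a), $\widetilde P^w\in\mathcal N$. The proof of Lemma 3, with runs in place of levels, shows that $\widetilde P^w$ is within $\varepsilon+e^{-\varepsilon t'}$ of $P^w$.

Let $P\in\mathcal N$ be strictly positive. Then $\mathcal N$ contains a Euclidean ball of some radius $\rho>0$ about $P$, within its affine hull. Choose $\varepsilon,t'$ so that $\|\widetilde P^w-P^w\|<\rho$ for all $w$. For each unit vector $v$ parallel to that hull, some vertex satisfies $\langle v,P^w-P\rangle\ge\rho$, and hence $\langle v,\widetilde P^w-P\rangle>0$. So no hyperplane separates $P$ from the $\widetilde P^w$, and $P=\sum_w\lambda_w\widetilde P^w$ for some $\lambda$. □

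The same construction can enforce more than equations.

**Definition 3.** Fix the input domains and the number of outputs. A *theory* is a class of kernels, with arbitrary finite output domains, that contains all kernels ignoring the inputs and is closed under finite mixtures, local relabelings and *pairing*. The pairing of $P$ and $P'$ runs them independently on the same input and returns $((y_j,y_j'))_j$.

**Theorem 2.** Let $\mathcal C$ be a theory, fix finite output domains, and let $0<\delta<1$. There is a program such that, for these input and output domains:

(a) every invariance shared by all members of $\mathcal C$ holds exactly under every proper interpretation;

(b) the behavior of every proper interpretation is within $\delta$ of a member of $\mathcal C$;

(c) every member of $\mathcal C$ is approximated to within $\delta$ on a nonempty open set of interpretations, over suitable domains for the working variables.

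*Proof.* Choose $P^1,\dots,P^m\in\mathcal C$ such that every member of $\mathcal C$ on the fixed domains is within $\delta/4$ of one of them. Choose $\varepsilon,t$ with $\varepsilon+e^{-\varepsilon t}\le\delta/4$. Let $d=t\sum_j|B_j|$ be the number of flags, and put $\gamma=4^{-d-1}\delta$.

The kernels that have the same zeros as $P^w$ and satisfy its invariances form a relatively open subset of an affine space defined over the rationals. So one of them, $\widehat P^w$, is rational and satisfies $|\widehat P^w-P^w|\le\gamma P^w$ in every entry.

Let $\tau(w,a)$ contain $n_y=N\widehat P^w(y\mid a)$ copies of row $y$. Here $N$ is a common denominator so large that, for all $w$ and $a$,

$$\frac1N+\sum_{y:\,n_y>0}\frac1{n_y}\le\gamma.\tag{2}$$

Build $\mathsf S$ from these tables. Part (a) follows from Lemmas 1 and 2 and Proposition 2(a). Lemma 3 and Proposition 2(b) approximate any member of $\mathcal C$ to within $\delta/4+\gamma+\delta/4<\delta$, and Lemma 1 then gives (c).

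For (b), fix a positive interpretation and an index $w$. Define a kernel $\Psi^w$ by tallying $N$ rows drawn *independently* from $P^w(\cdot\mid a)$. Once the randomness of the tally blocks is fixed, each $F_j$ is a function of the $j$th entries of those rows. Thus $\Psi^w$ is a mixture of local relabelings of an $N$-fold pairing of $P^w$, and it belongs to $\mathcal C$. We show that $\Phi^w$ is close to $\Psi^w$, whatever the mechanisms.

Fix $a$ and a set $G$ of flags. Let $\alpha_y$ be the probability that a row $y$ raises some flag in $G$, and put

$$\mu=N\sum_yP^w(y\mid a)\,\alpha_y,\qquad\widehat\mu=\sum_yn_y\alpha_y.$$

In the two tallies, the probabilities that no flag in $G$ is raised are

$$\prod_y(1-\alpha_y)^{n_y}\qquad\text{and}\qquad(1-\mu/N)^N.\tag{3}$$

For $x\in[0,1]$ we have $1-x^2\le e^x(1-x)\le1$. By Bernoulli's inequality, for each integer $q\ge1$,

$$0\le e^{-qx}-(1-x)^q\le qx^2e^{-qx}\le 1/q.$$

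By (2), replacing the expressions in (3) with $e^{-\widehat\mu}$ and $e^{-\mu}$ therefore incurs a total error of at most $\gamma$. Also $|\widehat\mu-\mu|\le\gamma\mu$, so

$$|e^{-\widehat\mu}-e^{-\mu}|\le\gamma\mu e^{-\mu/2}\le\gamma.$$

Hence the expressions in (3) differ by at most $2\gamma$, for every $G$.

By inclusion–exclusion, the two probabilities of any particular set of raised flags differ by at most $2^{d+1}\gamma$. The distributions of the raised set are thus within $4^d\gamma=\delta/4$ in total variation. Flag values are generated from the raised set in the same way in both tallies, so $\Phi^w$ is within $\delta/4$ of $\Psi^w$.

Local relabeling does not increase distance, and distance to the convex class $\mathcal C$ is a continuous convex function. By Proposition 2(a), the behavior of $\mathsf S$ is at distance at most $\delta/4$ from $\mathcal C$. Lemma 1 extends this bound to all proper interpretations. □

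### 4.1 Consequences for D-separation

The invariances of any kernel include each $(i,\varnothing)$ and are closed under shrinking $J$. Generic programs obey no further law.

**Corollary 1.** Let $\mathcal I$ contain every $(i,\varnothing)$ and be closed under shrinking $J$. For some program and some domains, almost every interpretation satisfies exactly the invariances in $\mathcal I$.

*Proof.* Apply Theorem 1 with binary inputs and outputs. For $(i,J)\notin\mathcal I$, consider the kernel whose outputs are uniform subject to $\bigoplus_{j\in J}y_j=a_i$, as in secret sharing [12]. It violates only the invariances $(i,J')$ with $J'\supseteq J$, none of which is in $\mathcal I$. Its average with the uniform kernel is strictly positive, and so is a behavior of the program. Choose domains large enough for these finitely many witnesses, and apply Lemma 1. □

Take a single input $V$ and generate it by an initial line $V:=f()$. For positive interpretations, the invariance $(1,J)$ then says that $V$ is independent of $Y_J$.

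Any criterion that separates sets by the absence of connecting paths satisfies *composition*: if $V$ is separated from $Y_1$ and from $Y_2$, it is separated from the pair (cf. [14]). By Corollary 1, no such criterion is sound and complete for programs, even with hidden nodes or cycles. Indeed, varying which sets of size $\lfloor n/2\rfloor$ are unaffected gives at least $2^{\binom n{\lfloor n/2\rfloor}}$ generic independence models on $n+1$ observed variables.

Nor is there an efficient criterion of another kind, unless $\mathrm P=\mathrm{PSPACE}$.

**Proposition 3.** Given a program with one input $V$ and one output $Y$, it is PSPACE-hard to decide whether $V$ leaves the distribution of $Y$ unaffected under all proper interpretations.

*Proof.* It is PSPACE-complete to decide whether given deterministic automata $\mathcal A_1,\dots,\mathcal A_m$ over $\{0,1\}$ have no accepted word in common [13]. We reduce from this problem.

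Let $\mathsf{Share}$ be the fixed program given by Theorem 1 for one binary input, two binary outputs, and $\mathcal I=\{(1,\{1\}),(1,\{2\})\}$. Put $S_0=V$. For $1\le h<m$, apply a fresh copy of $\mathsf{Share}$ to $S_{h-1}$, obtaining $(L_h,S_h)$. Put $L_m=S_{m-1}$.

Taken alone, each of $L_h$ and $S_h$ has a fixed distribution conditional on the entire earlier run, for $1\le h<m$. So the distribution of $L_1,\dots,L_{m-1}$ does not depend on $V$. The same holds for $L_1,\dots,L_{h-1},S_h$, from which all shares except $L_h$ are generated. Thus $V$ affects no proper subset of the shares $L_1,\dots,L_m$.

Introduce a variable $Q_{h,q}$ for each state $q$ of $\mathcal A_h$. Initialize it by $f(L_h)$ if $q$ is the start state, and by $f()$ otherwise. Then run

```
while g() do { if g() then Step_0 else Step_1 }
```

Here $\mathsf{Step}_x$ first assigns each auxiliary variable $Q'_{h,q}$, reading those $Q_{h,p}$ for which letter $x$ takes $p$ to $q$. It then performs $Q_{h,q}:=f(Q'_{h,q})$ for all $h,q$. After the loop, assign $Y$, reading the variables of all accepting states. The program has polynomial size.

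The tests generate a word independently of the shares. Given that word, $L_h$ contributes only to the variable of the state reached by $\mathcal A_h$. If no word is accepted by all the automata, $Y$ is always generated from a proper subset of the shares, and $V$ does not affect it.

Suppose some word is accepted by all of them. Interpret $\mathsf{Share}$ so that its first output is uniform and the parity of its outputs equals its input with probability $3/4$. The parity of all the shares then equals $V$ with probability $1/2+2^{-m}$. Make the two tests fair coins, leave unoccupied states blank, and pass the shares along. Let $Y$ be their parity if all arrive at accepting states, and $0$ otherwise. Then $V$ affects $Y$. □

### 4.2 Bell Correlations

In a Bell experiment, party $j$ has a setting $V_j$ and an outcome $Y_j$. *No-signalling* is the set of invariances $(i,J)$ with $i\notin J$. A kernel is *quantum* if

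$$P(y\mid a)=\operatorname{tr}\big(\varrho\,(E^1_{y_1\mid a_1}\otimes\cdots\otimes E^n_{y_n\mid a_n})\big)$$

for a finite-dimensional state $\varrho$ and local measurements $E^j$.

Quantum kernels satisfy no-signalling and form a theory. Diagonal states give the kernels that ignore the inputs, direct sums give mixtures, and tensor products give pairings. Reindexing and coarsening the measurements gives local relabelings. Theorem 2 therefore yields the following.

**Corollary 2.** For any number of parties, any finite sets of settings and outcomes, and any $\delta>0$, there is a classical program with the following properties. Every proper interpretation satisfies no-signalling exactly and is within $\delta$ of a quantum kernel. Every quantum kernel is approximated to within $\delta$ on a nonempty open set of interpretations.

**Example 2.** In the CHSH game, two parties receive uniform bits and win if $y_1\oplus y_2=a_1a_2$. Local hidden variable models win with probability at most $3/4$, whereas the quantum optimum is $\cos^2(\pi/8)\approx0.854$ [18].

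By Proposition 1, a loop-free program that enforces no-signalling cannot exceed $3/4$. By Theorem 1, a program with loops can enforce no-signalling and come arbitrarily close to $1$. By Corollary 2, another such program has a supremum, over all proper interpretations, within $\delta$ of $\cos^2(\pi/8)$.

These results are consistent with the theorem of Wood and Spekkens [21]. Unrolling our programs gives networks in which one mechanism occurs many times, and the distributions are unfaithful to those networks. What fails for programs is the inference from unfaithfulness to fragility: any line can be replaced by any other mechanism with the same arguments, and as long as the program halts almost surely, no-signalling survives.

## 5 Conclusion

For Bayes nets, and for loop-free programs, the invariances guaranteed by structure are those explained by a missing path. Once a line can be run again, structure can guarantee any pattern of invariances at all. It can also confine a model's behavior, to any prescribed accuracy, to a theory such as that of quantum correlations. An argument for faithfulness from the genericity of mechanisms therefore needs an additional premise, for instance that different executions of one mechanism may vary independently.

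The results have definite limits. The programs are large, and they depend on the target domains and, in Theorem 2, on the accuracy. They transmit information internally between the parties, so they are not local explanations of Bell correlations, and we do not offer them as physical models. Theorem 1 only approximates kernels with zero entries. It remains open whether the problem in Proposition 3 is decidable, and which sets of *conditional* independences arise from generic programs.
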